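# Telling Covariate Shift from Mechanism Change by Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide whether several contexts share a causal mechanism, one can encode their data with Gaussian processes, once jointly and once separately, and keep the shorter description. We ask for which mechanisms this comparison survives a change in the distribution of the causes alone. For the RBF kernel, almost none do. With one cause, every mechanism that is not an entire function of order at most two is wrongly reported as changing at arbitrarily large sample sizes, under every covariate shift with overlap. For Matérn kernels we find the exact boundary of consistency. With smoothness parameter $\nu$ and $d$ causes, the score is consistent for all mechanisms of Sobolev regularity $\beta$ and all shifts of Hölder regularity $\gamma$ if and only if
$$\beta+\frac{4\nu+d}{2\nu+d}\,\gamma\ \ge\ \nu .$$
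The score is thus doubly robust, although it never models the covariates. We also determine the boundary for spurious parents.

## 1 Introduction

Causal discovery from several contexts rests on one distinction. The distribution of a cause may change while the mechanism producing its effect stays the same, and a method must not mistake the first kind of change for the second [2, 3].

Mameche, Kaltenpoth and Vreeken [1] draw this distinction by compression. Their method, LINC, partitions the contexts, encodes each group with one Gaussian process (GP), and selects the partition with the shortest description. Its guarantees assume that the mechanisms lie in the reproducing kernel Hilbert space (RKHS) of the RBF kernel. This seems mild, because that space approximates every continuous function on a compact set. However, the approximation error depends on the covariate distribution. A shift can therefore make two approximations of one mechanism cheaper than a single approximation.

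As an illustration, let $Y=\tanh(X)+N$ in two contexts, where $X\in[-1,1]$ has density $(1+\epsilon x)/2$ in one and $(1-\epsilon x)/2$ in the other. An RBF process behaves like polynomial regression with a sharp cutoff in the degree. The pooled residual is nearly orthogonal to the fitted polynomials in the pooled sample, but not within each context. Separate fits exploit this. For every $0<\epsilon<1$ they save almost linearly many bits at suitable sample sizes, while the second GP has only a polylogarithmic penalty.

A Matérn process has a soft cutoff. It partly fits the fine structure of the mechanism, and separate models must pay for that structure twice. We determine exactly when this cost outweighs the spurious saving.

Our contributions are as follows. We show that the failure in the example occurs for every covariate shift with overlap and every mechanism outside a narrow class of entire functions. For Matérn kernels, we give a necessary and sufficient condition for rejecting spurious mechanism changes and spurious parents. Under this condition, the score recovers parents and partition together. All proofs are in Appendix A.

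## 2 Causal Model and Assumptions

### 2.1 Problem Setting and Problem Statement

We consider a target $Y$ and candidate causes $X\in[0,1]^{\bar d}$ in a fixed finite set of contexts. Each context $c$ independently contributes $n$ i.i.d. samples, and $n\to\infty$.

**Assumption 1** (Functional Model). In context $c$ we have $Y=f_c(X)+N$, where $f_c$ is bounded and measurable, $\mathbb E[N\mid X]=0$, $\mathbb E[N^2\mid X]\le\sigma^2$, and $\mathbb E[N^4\mid X]$ is bounded.

This includes additive Gaussian noise. The mechanisms need not lie in any RKHS.

**Assumption 2** (Overlap). In context $c$, the covariates have a density $p_c$ that is bounded above and away from zero.

Overlap ensures that no comparison between contexts requires extrapolation. Both assumptions hold throughout.

The true parent set $S^*$ is the smallest set of coordinates that determines all $f_c$ almost everywhere. The true partition $\Pi^*$ groups the contexts with equal $f_c$.

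**Problem Statement** (Informal). *For which mechanisms and covariate shifts does the shortest GP description recover $S^*$ and $\Pi^*$?*

### 2.2 Gaussian Process Functional Model

The RBF kernel is $\kappa(x,x')=\lambda\exp(-|x-x'|^2/2\ell^2)$. The Matérn kernel with smoothness $\nu>0$ on $\mathbb R^d$ has spectral density proportional to $(\ell^{-2}+|\xi|^2)^{-s}$, where $s=\nu+d/2$. Its RKHS is the Sobolev space $H^s(\mathbb R^d)$. An empty parent set uses a constant kernel. Hyperparameters are arbitrary but fixed unless stated otherwise, and all parent sets use the same $\nu$.

We write $H^\beta$ for the Sobolev space on the cube, with $H^0=L^2$, and $C^\gamma$ for the Hölder space. For integer $\gamma$, the latter means Lipschitz derivatives of order $\gamma-1$.

## 3 Recognizing Invariant Mechanisms

### 3.1 Comparing Description Lengths

For a parent set $S$ and a group of contexts $\pi$, with pooled Gram matrix $K$, the score is
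$$
L(S,\pi)=\min_{h\in\mathcal H_\kappa}\Big\{\frac1{2\sigma^2}\sum_{i\in\pi}\big(Y_i-h(X_{i,S})\big)^2+\frac t2\|h\|_\kappa^2\Big\}+\frac12\log\det(I+\sigma^{-2}K). \tag{1}
$$
We put $L(S,\Pi)=\sum_{\pi\in\Pi}L(S,\pi)$. Up to a common additive constant, $t=2$ gives the LINC score [1, Eq. (6)], and $t=1$ gives the negative log marginal likelihood. Our results hold for both.

The difficult comparisons are those in which the smaller model is already correct. Let the contexts of a group share a mechanism $f$ of $x\in\Omega=[0,1]^d$. A *refinement* supplies an unnecessary input $z$ of one of two kinds.

- A *spurious split* divides the group into at least two blocks, each with its own GP. Here $z$ is the block label, $dz$ is counting measure, and we set $q=0$.
- *Spurious parents* are $q\ge1$ further covariates $z\in[0,1]^q$.

Let $n\,p(x,z)$ be the expected density of sample points. Put $p(x)=\int p(x,z)\,dz$ and define the *propensity* $e_z(x)=p(x,z)/p(x)$. For a split, this is the probability that a sample at $x$ belongs to block $z$. We write $L$ and $L'$ for the scores before and after refinement.

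**Problem Statement** (Formal). *For which $f$ and $e$ is the refinement rejected, in the sense that $P(L<L')\to1$?*

### 3.2 Identifiability Results

We begin with the RBF kernel. An entire function has *order at most two* if it is $O(\exp|w|^{2+\epsilon})$ on $\mathbb C$ for every $\epsilon>0$. Every element of the RBF space is such a function.

**Theorem 3.1** (The RBF score confuses the two kinds of change). *Let $\kappa$ be an RBF kernel, let $d=1$, and consider splitting two contexts with the same mechanism $f$.*

*(a) If $p_1=p_2$, or if $f\in\mathcal H_\kappa$, the split is rejected.*

*(b) Suppose that the covariate distributions differ and that $f$ does not agree almost everywhere with an entire function of order at most two. Then for some $c>0$,*
$$\limsup_{n\to\infty}P(L-L'\ge n^c)=1 .$$
*If $f$ agrees with no entire function, every $c<1$ works. Both claims remain true if each group optimizes $(\lambda,\ell)$ over a common compact subset of $(0,\infty)^2$.*

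For mechanisms such as tanh or the logistic function, the score is therefore consistent exactly when there is no covariate shift. No additional penalty of order $n^{1-\epsilon}$ per group repairs this. In particular, a fixed significance threshold on the compression gain does not.

For Matérn kernels, regularity of the shift can replace regularity of the mechanism.

**Theorem 3.2** (Exact boundary for Matérn scores). *Fix $\nu>0$, $d\ge1$, $q\ge0$, $\beta\ge0$ and $\gamma>0$. The Matérn score rejects every refinement with $f\in H^\beta$ and $\sup_z\|e_z\|_{C^\gamma}<\infty$ if and only if*
$$
(2\nu+d+q)\,\beta+(4\nu+d+q)\,\gamma\ \ge\ \nu\,(2\nu+d). \tag{2}
$$
*If (2) fails, there is a fixed distribution in this class for which $\limsup_nP(L'<L)=1$.*

Bounding the total cost of approximating $f$ by the log-determinant would give only the condition $\beta\ge\nu$. Below that level the approximation cost can be polynomially larger than the log-determinant. Our proof shows that, under (2), this cost favours the smaller model up to a negligible error.

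The condition is strongest for $q=0$, so that case governs recovery of the whole local model.

**Theorem 3.3** (Recovery of parents and partitions). *Let $f_c\in H^\beta$ and $p_c\in C^\gamma$ for all contexts, where $\beta\ge0$ and $\gamma>0$, and let $d=|S^*|$. If $d=0$ or*
$$\beta+\frac{4\nu+d}{2\nu+d}\,\gamma\ \ge\ \nu, \tag{3}$$
*then $(S^*,\Pi^*)$ is the unique minimizer of the Matérn score with probability tending to one. For $d\ge1$, condition (3) cannot be weakened.*

Given a causal order, the score of a DAG can be minimized separately at each node. The theorem then applies at every node that satisfies its assumptions.

### 3.3 Choosing a Kernel

Any $\nu\le\beta+\gamma$ satisfies (3) in every dimension. Setting $\beta=0$ gives the regularity of the shift that is necessary and sufficient for handling *all bounded measurable mechanisms*:

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
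| $\nu=1/2$ | $1/3$ | $3/8$ | $2/5$ |
| $\nu=3/2$ | $6/7$ | $15/16$ | $1$ |
| $\nu=5/2$ | $15/11$ | $35/24$ | $20/13$ |

For example, the Matérn-3/2 score handles all such mechanisms under all Lipschitz shifts exactly when there are at most three causes.

## 4 Related Work

GP scores for graphical models go back to Friedman and Nachman [6] and remain in use for causal discovery [1, 7]. GP Bayes factors also serve to compare regression functions across groups [8, 9]. Other approaches to mechanism change use invariance tests [2, 3] or discriminators. Oda [10] exhibits a false signal caused by covariate shift when the discriminators are too restricted.

The nonparametric justification of LINC uses *information consistency* [4, 5]. This controls description lengths up to $o(n)$, which does not decide between nested models. The use of Widom's eigenvalue asymptotics for the log-determinant follows Seeger et al. [5].

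The closest selection theorems concern variable selection with rescaled GP priors [11, 12]. Jiang and Tokdar [12] allow growing dimension. They assume independent Gaussian covariates, Sobolev regularity above $d/2$, and a lower bound on the roughness of the truth. We treat fixed kernels in fixed dimension, and allow dependent, shifting covariates and arbitrary roughness. Slow estimation with a fixed RBF kernel is known [13], and Karvonen and Oates [14] argue against using this kernel. Theorem 3.1 shows that the resulting structural decision does not converge to the truth at all.

Trade-offs between the regularities of regression functions and propensities are central to semiparametric statistics and to conditional independence testing [16, 19]. Our counterexamples borrow the idea of perturbing both functions in the same pattern [16]. Robins and Ritov [15] showed that likelihood methods that ignore the propensity can fail without smoothness. Castillo [17] and Ray and van der Vaart [18] give sufficient regularity conditions for Bayesian inference on functionals, the latter also with priors that use an estimated propensity. To our knowledge, neither the boundary (2) nor Theorem 3.1 has appeared before.

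## 5 Discussion and Conclusion

A dense function class does not by itself make a compression score robust to covariate shift. With the RBF kernel, the well-specification assumption of [1] cannot be relaxed to include any mechanism outside the entire functions of order at most two. A Matérn kernel removes the need for well-specification, and (3) says exactly how far.

The results are asymptotic and concern bounded covariates with overlap. We report no experiments. The failures are proved along sequences of sample sizes, and the positive results assume fixed hyperparameters. Theorem 3.1 treats one cause and leaves open the entire functions of order at most two that lie outside the RKHS, such as polynomials. Unrestricted tuning of the length scale also remains open.

## A Theory

### A.1 Background

Divide $Y$ by $\sigma$ and the kernel by $t\sigma^2$, so that the noise variance is at most one. A model with inputs $U_i$ and RKHS $H$ then has $2L=\hat Q+\hat R$, where
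$$
\hat J(h)=\sum_i(Y_i-h(U_i))^2+\|h\|_H^2,\qquad \hat Q=\min\hat J,\qquad \hat R=\log\det(I+tK).
$$
Primes denote the refined model. For a split, $H'=\bigoplus_zH$.

Unmarked norms and inner products of functions are those of $L^2(p)$. Define $T:L^2(p)\to H$ by $\langle Tr,h\rangle_H=\langle r,h\rangle$. With $\kappa_u=\kappa(u,\cdot)$, put
$$\hat A=\sum_i\kappa_{U_i}\otimes\kappa_{U_i},\qquad A=\mathbb E\hat A,\qquad |v|_n^2=\langle v,(1+\hat A)^{-1}v\rangle_H .$$
For each kernel we will find $M_n\ge1$, with $M_n\log n=o(n)$, such that in both models
$$
\sup|h|^2\le\frac{M_n}{n}\big(n\|h\|^2+\|h\|_H^2\big), \tag{4}
$$
where the supremum is over the input domain. Equivalently, $\langle\kappa_u,(1+A)^{-1}\kappa_u\rangle_H\le M_n/n$ for all inputs $u$.

We use the operator Bernstein inequality [22, Ch. 7; 23]. A sum of independent centred self-adjoint operators, each of norm at most $B$ and with total variance $\preceq V$, has norm above $y\ge\|V\|^{1/2}+B/3$ with probability at most
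$$C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+By/3}\Big).$$

**Lemma A.1** (Sampling). *The operator $1+\hat A$ lies between $(1\pm o_P(1))(1+A)$, and $\hat R=O_P(M_n\log n)$. For deterministic $g\in H$ and $r=f-g$,*
$$
\hat Q=\hat J(g)-|b+\zeta_r+\zeta_N|_n^2, \tag{5}
$$
*where $b=nTr-g$, $\zeta_r=\sum_ir(U_i)\kappa_{U_i}-nTr$ and $\zeta_N=\sum_iN_i\kappa_{U_i}$. Moreover, $|\zeta_r|_n^2=O_P(M_n\|r\|^2)$ and $|\zeta_N|_n^2=O_P(M_n)$.*

*Proof.* Apply the Bernstein inequality to $(1+A)^{-1/2}(\hat A-A)(1+A)^{-1/2}$, with $B=M_n/n$ and $V=BA(1+A)^{-1}$. Since $\operatorname{tr}A(1+A)^{-1}\le M_n$, the first claim follows. As $\|\hat A\|=O(n)$, we get $\hat R\le C\log n\sum_i|\kappa_{U_i}|_n^2=O_P(M_n\log n)$.

Identity (5) is completion of the square around $g$. For the last two bounds, replace $\hat A$ by $A$ using the first claim, take expectations, and apply (4) to the independent centred summands. ∎

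Both negative results use the following criterion.

**Lemma A.2** (When a refinement wins). *Along a sequence of sample sizes, let $g$ be a function on the input domain that is representable in both $H$ and $H'$. Let $r=f-g$ satisfy $\|r\|=O(1)$, let $u\in H'$ satisfy $\|u\|=1$, and put $\delta=\langle r,u\rangle$. Suppose that $\|u\|_{H'}^2=o(n)$ and*
$$
\|g\|_H^2+\|g\|_{H'}^2+n^2\|Tr\|_H^2+M_n\log n=o(n\delta^2).
$$
*Then $\hat Q-2L'\ge(1-o_P(1))\,n\delta^2$. The same bound holds for $2(L-L')$.*

*Proof.* By (5) and $|b|_n\le\|b\|_H$, we have $\hat Q\ge\hat J(g)-o_P(n\delta^2)$. On the other hand,
$$
\hat Q'\le\hat J'(g+\delta u)=\hat J(g)-\sum_i\big[2\delta u_i(r_i+N_i)-\delta^2u_i^2\big]+o(n\delta^2),
$$
where $u_i$ and $r_i$ are the values at sample $i$. The sum has mean $n\delta^2$. Its variance is $O(n\delta^2\sup u^2)=O(n\delta^2M_n)$ by (4). Finally, $\hat R'=o_P(n\delta^2)$ and $\hat R\ge0$. ∎

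### A.2 Proof of Theorem 3.1

Rescale the interval to $[-1,1]$, and put $p=p_1+p_2$ and $w(x)=e^{-x^2/2\ell^2}$. Up to a common factor, the functions $wx^k/m_k$, with $m_k=\ell^k\sqrt{k!}$, form an orthonormal basis of $H$ [24].

Let $P_k$ be the orthonormal polynomials for the weight $w^2p$. Then $\varphi_k=wP_k$ is an orthonormal basis of $L^2(p)$. Put $\tau_k=(2^km_k)^{-2}$.

**Lemma A.3** (Diagonalization). *We have $\|\sum c_k\varphi_k\|_H^2\asymp\sum c_k^2/\tau_k$ and $\|Tr\|_H^2\asymp\sum\tau_k\langle r,\varphi_k\rangle^2$. Inequality (4) holds with $M_n=C(\log n/\log\log n)^2$.*

*Proof.* The $P_k$ are bounded in $L^2[-1,1]$, so their coefficients in Chebyshev polynomials of the second kind are bounded. The $i$-th such polynomial has leading coefficient $2^i$ and symmetric zeros in $(-1,1)$. Hence
$$|P_k(y)|\le C2^k(1+|y|^2)^{k/2}\qquad(y\in\mathbb C). \tag{6}$$
For $\rho\ge1$, Cauchy's estimate on $|y|=\rho$ bounds the coefficient of $x^{k-j}$ in $P_k$ by $C2^k\rho^je^{k/\rho^2}$.

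Conversely, expand $x^k=2^{-k}\sum_i\binom ki\cos((k-2i)\arccos x)$. Terms of degree below $k-j$ are orthogonal to $P_{k-j}$, so
$$
|\langle wx^k,\varphi_{k-j}\rangle|\le C2^{-k}\sum_{i\le j/2}\binom ki\le C2^{-k}\rho^je^{k/\rho^2}.
$$

For large $k$ take $\rho=\frac\ell2\sqrt{k/e}$, which makes $e^{k/\rho^2}$ constant. Since $k!/(k-j)!\ge(k/e)^j$, we have $\rho^jm_{k-j}/m_k\le2^{-j}$. Both triangular matrices that convert between $(wx^k/m_k)$ and $(\sqrt{\tau_k}\varphi_k)$ therefore have entries $O(2^{-j})$ on their $j$-th diagonal. They are bounded on $\ell^2$, which proves the first equivalence. The second is its dual.

Nikolskii's inequality for polynomials gives $\sum_{k<m}\varphi_k(x)^2\le Cm^2$. With $m=\lceil3\log n/\log\log n\rceil$,
$$\sum_k\frac{\varphi_k(x)^2}{n+1/\tau_k}\le\frac{Cm^2}n+C\sum_{k\ge m}k^2\tau_k\le\frac{C'm^2}{n}.$$
Cauchy–Schwarz now gives (4). By overlap it also holds for each context separately. ∎

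**Proof of (a).** Use $\hat Q\le\hat J(g)$, and apply (5) to the split model at $(g,g)$. This yields
$$\hat Q'-\hat Q\ge\|g\|_H^2-2\|b'\|_{H'}^2-O_P(M_n)$$
whenever $\|f-g\|$ is bounded.

If $f\in H$, take $g=f$, so that $\|b'\|_{H'}=O(1)$. If $p_1=p_2$, let $g$ minimize $n\|f-h\|^2+\|h\|_H^2$. Then $nTr=g$, so $b'=(-g/2,-g/2)$ and the first two terms cancel. In both cases, $\hat Q'-\hat Q\ge-O_P(M_n)$.

Write $\hat R'=\hat R_1+\hat R_2$. Concavity of the log-determinant, (4) and Lemma A.1 give
$$\hat R-\hat R_1\le t\operatorname{tr}\big[(1+\hat A_1)^{-1}\hat A_2\big]=O_P(M_n).$$
By Lemma A.3 and the min-max principle, $A_2$ has at least $\lfloor\log n/(4\log\log n)\rfloor$ eigenvalues above $\sqrt n$. With probability tending to one, $\hat R_2$ is therefore at least of order $(\log n)^2/\log\log n$. This dominates $M_n$ and proves (a).

**Proof of (b).** Write $f=\sum f_k\varphi_k$.

*Choosing a dominant coefficient.* If $f_k^2(k!)^\vartheta$ is bounded for some $\vartheta>0$, then (6) shows that $\sum f_kP_k$ is entire of order at most $2/\vartheta$. Our hypothesis thus gives $\vartheta\in(0,1)$ for which this sequence is unbounded. If $f$ is not entire, every $\vartheta\in(0,1)$ has this property.

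Take a large index $m_0$ at which the sequence exceeds one and all its earlier values. Let $m\ge m_0$ maximize $|f_m|$ among indices at least $m_0$. We obtain arbitrarily large $m$ with
$$
f_j^2\le f_m^2\ \ (j\ge m),\qquad f_j^2(j!)^\vartheta\le f_m^2(m!)^\vartheta\ \ (j\le m),\qquad f_m^2\ge(m!)^{-\vartheta}. \tag{7}
$$

*Using the shift.* The function $\Delta=(p_1-p_2)/p$ is not almost everywhere constant. For some $l\ge1$, therefore,
$$c_l=\frac1\pi\int_0^\pi\Delta(\cos y)\cos(ly)\,dy\ne0 .$$
Máté, Nevai and Totik [25] prove that $\int\Delta P_mP_{m-l}W\,dx\to c_l$ for every bounded measurable $\Delta$, whenever the $P_k$ are orthonormal for an almost everywhere positive weight $W$ on $[-1,1]$. We apply this with $W=w^2p$.

Let $u=(\varphi_{m-l},-\varphi_{m-l})$, so that $\|u\|=1$, and let $r_k=\sum_{j\ge k}f_j\varphi_j$. Then
$$\langle r_m,u\rangle-\langle r_{m+1},u\rangle=f_m(c_l+o(1)).$$
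For one choice of $k\in\{m,m+1\}$, the number $\delta=\langle r_k,u\rangle$ thus satisfies $|\delta|\ge|c_lf_m|/3$.

*Choosing the sample size.* Fix $0<\eta<1-\vartheta$. Take $g=f-r_k$ and $n=\lceil m^{-\eta}/\tau_k\rceil$. Since $\tau_{k-1}/\tau_k=4\ell^2k$, we have $1/\tau_{k-1}\le Cnm^{\eta-1}$. Lemma A.3 and (7) give
$$
\begin{aligned}
\|u\|_{H'}^2&\le C/\tau_{k-1}=o(n),\\
n^2\|Tr_k\|_H^2&\le Cn^2\tau_kf_m^2\le Cm^{-\eta}\,nf_m^2,\\
\|g\|_H^2+\|g\|_{H'}^2&\le Cf_m^2(m!)^\vartheta\sum_{j<k}(2\ell)^{2j}(j!)^{1-\vartheta}\le Cm^{\vartheta+\eta-1}\,nf_m^2 .
\end{aligned}
$$
In the last line the sum is dominated by its final term. Also $n=(m!)^{1+o(1)}$, so $nf_m^2\ge n^{1-\vartheta-o(1)}$. Lemma A.2 proves the claim for every $c<1-\vartheta$.

*Fitted hyperparameters.* Let $(\lambda_0,\ell_0)$ be an admissible pair with the smallest length scale. Comparing spectral densities shows that every admissible kernel is $\preceq C\kappa_{\lambda_0,\ell_0}$. Twice the optimized pooled score is therefore at least $\hat Q$ for the kernel $C\kappa_{\lambda_0,\ell_0}$. The optimized split score is at most its value at $(\lambda_0,\ell_0)$. The factor $C$ does not affect the hypotheses of Lemma A.2, so its bound on $\hat Q-2L'$ applies. ∎

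### A.3 Proof of Theorem 3.2

Put $s=\nu+d/2$ and $a=(d+q)/(2\nu+d+q)<1$. Condition (2) reads
$$\beta+\gamma\ge(1-a)(s-\gamma). \tag{8}$$
We have $\|h\|_H=\|\Lambda h\|_{L^2(\mathbb R^d)}$, where $\Lambda$ is the Fourier multiplier with symbol proportional to $(\ell^{-2}+|\xi|^2)^{s/2}$. We use three known facts.

- *Extension and interpolation.* Higher-order reflection extends functions from the cube to compactly supported functions, boundedly in $L^2$, $L^\infty$, $H^s$ and $C^\gamma$ at once. The inequality $\|h\|_\infty\le C\|h\|_2^{1-d/2s}\|h\|_{H^s}^{d/2s}$, together with its version in dimension $d+q$, then gives (4) with $M_n=Cn^a$.
- *Widom's theorem* [20]. For a bounded, compactly supported weight $p$, the number of eigenvalues of the Matérn integral operator on $L^2(p)$ above $y$ is asymptotic to $c_\kappa y^{-d/2s}\int p^{d/2s}$ as $y\downarrow0$. Here $c_\kappa>0$ depends only on the kernel.
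- *The Kato–Ponce inequality* [21]. For Schwartz $v$ and $k\in H$, we have $\|vk\|_H\le C(\|v\|_\infty\|k\|_H+\|\Lambda v\|_\infty\|k\|_{L^2(\mathbb R^d)})$.

#### Sufficiency

We may assume $\beta,\gamma<s$, since larger values can be lowered to just below $s$ while preserving (8).

Let $g$ minimize $J(h)=n\|f-h\|^2+\|h\|_H^2$. Put $Q=J(g)$ and $r=f-g$, and define $g',Q',r'$ in the same way for the refined model. The normal equation is
$$n\langle r,h\rangle=\langle g,h\rangle_H\qquad(h\in H). \tag{9}$$
It implies $\|g\|\le\|f\|$. Density of $H$ in $L^2$ gives $Q=o(n)$, so $\|r\|\to0$. For fixed $h\in H$, (4) gives $\sup|g-h|^2\le M_n(J(h)-Q)/n$. Choosing $h$ close to $f$ shows that $\sup g^2=o(n^a)$. The same statements hold for $g'$.

We first bound the correlation of the residual with a small, rough multiplier.

**Lemma A.4** (Rough multipliers). *Fix $\epsilon,B>0$. Uniformly over $k\in H$ and over $v$ with $\|v\|_\infty\le\epsilon$ and $\|v\|_{C^\gamma}\le B$,*
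$$
n|\langle r,vk\rangle|\le C\epsilon\|g\|_H\big(\|k\|_H+\sqrt n\|k\|\big)+o(n^{a/2})\sqrt n\|k\|,
$$
*where $C$ does not depend on $\epsilon$ or $B$.*

*Proof.* Put $\rho(\omega)^2=\inf_h\{\|f-h\|^2+\omega^{-2s}\|h\|_H^2\}$. Truncating the Fourier transform of an extension of $f$ at frequency $\omega$ gives $\rho(\omega)=o(\omega^{-\beta})$, by dominated convergence.

In an eigenbasis of the integral operator, with eigenvalues $\mu_j$,
$$r_j=\frac{f_j}{1+n\mu_j},\qquad\|g\|_H^2=n^2\sum_j\mu_jr_j^2,\qquad\rho(\omega)^2=\sum_j\frac{f_j^2}{1+\omega^{2s}\mu_j}.$$
Splitting $\sum r_j^2$ at $\mu_j=\omega^{-2s}$ yields
$$\|r\|\le\omega^s\|g\|_H/n+\sqrt2\,\rho(\omega). \tag{10}$$

Choose $\omega$ so that $B\omega^{s-\gamma}=\epsilon\sqrt n$. Extend $v$, and write $v=v_1+v_2$, where $v_1$ is its smooth Fourier truncation at $\omega$. The dyadic block of $v$ at frequency $2^j$ has supremum $O(B2^{-j\gamma})$. Hence
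$$\|v_1\|_\infty\le C\epsilon,\qquad\|\Lambda v_1\|_\infty\le C\epsilon\sqrt n,\qquad\|v_2\|_\infty\le CB\omega^{-\gamma}.$$

For $v_1$, apply (9) and the Kato–Ponce inequality to the extension of $k|_\Omega$. This gives the first term of the claimed bound. For $v_2$, Cauchy–Schwarz and (10) give
$$n|\langle r,v_2k\rangle|\le C\epsilon\|g\|_H\sqrt n\|k\|+CBn\omega^{-\gamma}\rho(\omega)\|k\| .$$
Finally, $n\omega^{-2\gamma}\rho(\omega)^2=o\big(n^{1-(\beta+\gamma)/(s-\gamma)}\big)=o(n^a)$ by (8). ∎

The next lemma shows that refinement brings essentially no gain in the population.

**Lemma A.5** (Population comparison). *With $D=n\|g'-g\|^2$, we have $Q'-Q\ge D/2-o(n^a)$.*

*Proof.* Write $G=\|g\|_H$ and $G'=\|g'\|_{H'}$. Expanding $Q'$ and using (9) gives
$$Q'-Q=D+G^2+G'^2-2n\langle r,g'\rangle. \tag{11}$$

*Smoothing the propensity.* Fix $\epsilon>0$. Let $\bar e_z$ be the tensor-product Bernstein polynomial of $e_z$, of a fixed degree so large that $\sup_z\|e_z-\bar e_z\|_\infty\le\epsilon$ on $\Omega$. Then $\int\bar e_z\,dz=1$. For a smooth compactly supported cutoff $0\le\chi\le1$ equal to one on $\Omega$, define
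$$\mathcal M:H'\to H,\qquad\mathcal Mh=\chi\int\bar e_z\,h(\cdot,z)\,dz .$$
We claim that $\mathcal M=\mathcal M_0+\mathcal K$, where $\mathcal K$ is compact and $\|\mathcal M_0\|\le\theta$ for some $\theta<1$ independent of $\epsilon$.

For $q\ge1$, Plancherel's theorem gives $\int\|h(\cdot,z)\|^2_{H^{s+q/2}}dz\le C\|h\|_{H'}^2$. Thus $\mathcal M$ is compact by Rellich's theorem, and we take $\theta=0$.

For $q=0$, overlap provides $\theta<1$ with $\sup_\Omega\sum_ze_z^2<\theta^2$. By Jensen's inequality the same holds for $\bar e_z$ on $\Omega$, and hence on a neighbourhood, in which we support $\chi$. Pointwise Cauchy–Schwarz shows that
$$\mathcal M_0h=\Lambda^{-1}\sum_z\chi\bar e_z\,\Lambda h(\cdot,z)$$
has norm at most $\theta$.

It remains to see that $[\Lambda,\phi]\Lambda^{-1}$ is compact on $L^2$ for $\phi=\chi\bar e_z$. Its Fourier kernel is $\hat\phi(\xi-\xi')(\Lambda(\xi)/\Lambda(\xi')-1)$. This is bounded by a rapidly decreasing function of $\xi-\xi'$, divided by $1+|\xi'|$. The part with $|\xi'|\le R$ is Hilbert–Schmidt, and the rest has norm $O(1/R)$ by Young's inequality. This proves the claim.

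*The smooth part.* By (9), $g$ is orthogonal in $H$ to the functions vanishing on $\Omega$. On that orthogonal complement,
$$\|\mathcal K^*k\|_{H'}\le\epsilon\|k\|_H+C_\epsilon\|k\| .$$
Otherwise there would be unit vectors $k_j$ with $\|k_j\|\to0$ and $\|\mathcal K^*k_j\|_{H'}>\epsilon$. They would converge weakly to zero, contradicting compactness. Since $\|g\|\le\|f\|$, we obtain
$$n\langle r,\mathcal Mg'\rangle=\langle g,\mathcal Mg'\rangle_H\le(\theta+\epsilon)GG'+C_\epsilon G' .$$

*The rough part.* Because $\int(e_z-\bar e_z)\,dz=0$,
$$\langle r,g'\rangle=\langle r,\mathcal Mg'\rangle+\int\big\langle r,(e_z-\bar e_z)k_z\big\rangle\,dz,\qquad k_z=g'(\cdot,z)-g .$$
We have $\int\|k_z\|_H\,dz\le C(G+G')$, and overlap gives $\sqrt n\int\|k_z\|\,dz\le C\sqrt D$. Lemma A.4 therefore yields
$$
n\langle r,g'\rangle\le(\theta+\epsilon)GG'+C_\epsilon G'+C\epsilon G\big(G+G'+\sqrt D\big)+o(n^{a/2})\sqrt D .
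$$
Insert this in (11) and use $G^2+G'^2-2\theta GG'\ge(1-\theta)(G^2+G'^2)$. For a sufficiently small fixed $\epsilon$, the remaining terms are absorbed at a cost of at most $D/2+O(1)+o(n^a)$. ∎

The refined model also fits more noise. This gain has the same order as the increase in the log-determinant, so we must compare constants.

**Lemma A.6** (The penalty dominates the noise). *For some $c>0$,*
$$(\hat R'-\hat R)-\big(|\zeta_N'|_n^2-|\zeta_N|_n^2\big)\ge(c-o_P(1))\,n^a .$$

*Proof.* Consider one GP with input dimension $d+q$, and let $F(y)$ be $\log(1+ty)$ or $y/(1+y)$. Widom's theorem and dominated convergence give
$$\operatorname{tr}F(A)\sim c_\kappa n^a\int p^a\int_0^\infty F'(y)y^{-a}\,dy .$$
The last integral is $t^a\pi/\sin\pi a$ for the first choice of $F$, and $a\pi/\sin\pi a$ for the second.

The same asymptotics hold for $\hat A$. By Lemma A.1 and the min-max principle, corresponding eigenvalues of $F(\hat A)$ and $F(A)$ differ by $o_P(1)$ uniformly. The first $Bn^a$ of them thus contribute an error $o_P(n^a)$. The remaining eigenvalues of $\hat A$ sum to at most its trace on the complement of the leading eigenspace of $A$. That trace has expectation $O(B^{1-1/a}n^a)$, and we let $B\to\infty$.

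With $W=c_\kappa(\pi/\sin\pi a)\int p^a$ and the hat matrix $\mathsf H=K(I+K)^{-1}$, we have shown that
$$\hat R=(t^a+o_P(1))Wn^a,\qquad\operatorname{tr}\mathsf H=(a+o_P(1))Wn^a .$$
Given the covariates, $|\zeta_N|_n^2=N^\top\mathsf HN$ has mean $\sum_iv_i\mathsf H_{ii}$, where $v_i\le1$ are the noise variances. Its variance is $O(\operatorname{tr}\mathsf H)$.

For $q\ge1$, the smaller model has a smaller exponent, so its log-determinant is $o_P(n^a)$. The claim holds with $c=(t^a-a)W'$.

For $q=0$, we have $\mathsf H'_{ii}\ge\mathsf H_{ii}$, because $\mathsf H_{ii}=|\kappa_{U_i}|_n^2$ and removing samples decreases $\hat A$. The difference of the conditional means is thus at most $\operatorname{tr}\mathsf H'-\operatorname{tr}\mathsf H$. The claim holds with $c=(t^a-a)(W'-W)$, where $W'$ is summed over the blocks. This is positive since $\sum_zp(x,z)^a>p(x)^a$. ∎

We can now finish the proof of sufficiency. Apply (5) at $g$ and at $g'$. By (9), the vectors $b$ and $b'$ vanish. Since $\|r\|,\|r'\|\to0$,
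$$\hat Q'-\hat Q=\hat J'(g')-\hat J(g)-\big(|\zeta'_N|_n^2-|\zeta_N|_n^2\big)+o_P(n^a).$$
The difference $\hat J'(g')-\hat J(g)$ has mean $Q'-Q$. Its random summands are $(g-g')(r+r'+2N)$, so its variance is at most
$$CD\,(1+\sup r^2+\sup r'^2)=D\cdot o(n^a).$$
It therefore equals $Q'-Q+o_P(D+n^a)$. Lemmas A.5 and A.6 now give
$$2(L'-L)\ge D/2+cn^a-o_P(D+n^a),$$
which is positive with probability tending to one.

#### Necessity

Suppose that (8) fails. Choose $\beta'>\beta$, $\gamma'>\gamma$ and $\alpha$ with
$$\frac{\beta'+\gamma'}{1-a}<\alpha<s-\gamma' . \tag{12}$$
Let $\omega_j=2\pi\,2^{j!}$. Let $\phi$ be smooth and compactly supported in the interior of $\Omega$, with $\int\phi=1$. Define
$$f(x)=\phi(x)\sum_{j\ge j_0}\omega_j^{-\beta'}\cos(\omega_jx_1),\qquad\Delta(x)=\sum_{j\ge j_0}\omega_j^{-\gamma'}\cos(\omega_jx_1),$$
where $j_0$ is so large that $|\Delta|\le1/2$.

Set $p(x,z)=1+\psi(z)\Delta(x)$. For $q=0$ we use two contexts and $\psi=\pm1$. For $q\ge1$ we use one context and $\psi(z)=\cos2\pi z_1$. Then $f$ is bounded and lies in $H^\beta$, the marginal $p(x)$ is constant, and the propensities are bounded in $C^\gamma$.

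Take $n=\lceil\omega_k^{2\alpha}\rceil$ and $u=\psi/\|\psi\|$. Let $g$ consist of the terms of $f$ with $j<k$, and put $r=f-g$. After multiplication by fixed cutoffs, $\|u\|_{H'}=O(1)$ and $\|g\|_H+\|g\|_{H'}\le\omega_{k-1}^{O(1)}=\omega_k^{o(1)}$. Since $\hat\phi$ decreases rapidly,
$$\delta=\langle r,u\rangle\asymp\int r\Delta\,dx\asymp\omega_k^{-\beta'-\gamma'},\qquad\|Tr\|_H\asymp\|r\|_{H^{-s}(\mathbb R^d)}\le C\omega_k^{-\beta'-s}.$$
Hence $n\delta^2\asymp\omega_k^{2(\alpha-\beta'-\gamma')}$. By the left inequality in (12), this exceeds $n^a\log n$ by a power of $\omega_k$. By the right inequality, it also exceeds $n^2\|Tr\|_H^2$ by such a power. Lemma A.2 gives $P(L'<L)\to1$ as $k\to\infty$. ∎

### A.4 Proof of Theorem 3.3

There are finitely many models, so it suffices to compare each with $(S^*,\Pi^*)$.

*Models that omit something.* For any parent set $S$ and group $\pi$, let $g$ minimize $\mathbb E\hat J$, and put $r_i=f_c(X_i)-g(X_{i,S})$ for a sample $i$ from context $c$. The proof of Lemma A.1 applies to these residuals with $b=0$. Thus $\hat Q=\hat J(g)-o_P(n)$ and $\hat R=o_P(n)$.

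By (4), $\sup g^2=O(M_n)$, so $\hat J(g)$ has variance $o(n^2)$. Density of the RKHS now gives
$$\frac1n\Big(2L(S,\pi)-\sum_{i\in\pi}N_i^2\Big)\ \xrightarrow{P}\ \min_{h\in L^2}\sum_{c\in\pi}\int\big(f_c(x)-h(x_S)\big)^2p_c(x)\,dx .$$
By overlap, these limits vanish for all $\pi\in\Pi$ exactly when $S\supseteq S^*$ and $\Pi$ refines $\Pi^*$. Every other model therefore loses to $(S^*,\Pi^*)$ by order $n$.

*Models that add something.* Pass from $(S,\Pi)$ to $(S^*,\Pi)$, and then to $(S^*,\Pi^*)$, one group at a time. Each nontrivial step undoes a refinement. Its propensities are ratios of positive sums of marginals of the $p_c$, and so are uniformly bounded in $C^\gamma$. For $d\ge1$, condition (3) implies (2) for every $q$. By Theorem 3.2, each step lowers the score with probability tending to one.

For $d=0$, the mechanism in each group is constant, so $Q$, $Q'$ and $D$ are $O(1)$. The conclusion of Lemma A.5 is then immediate, and the remaining argument rejects spurious parents. For a spurious split, (5) with bounded $M_n$ gives $\hat Q'-\hat Q=O_P(1)$, whereas $\hat R'-\hat R\ge\log n-O(1)$.

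Finally, if $d\ge1$ and (3) fails, the two-context example of Section A.3 has $d$ parents and satisfies the regularity assumptions. Along the sample sizes constructed there, it is wrongly split with probability tending to one. ∎
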